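# UNIVERSALITY OF FRAMELET INPAINTING AND THE WORST CASE COMPLEXITY OF THE SPLIT BREGMAN METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis based inpainting model of Cai, Osher, and Shen minimizes the $\ell_1$ norm of the undecimated piecewise linear framelet coefficients of an image, subject to its known pixels. We ask which sets can be its set of solutions. For one level of decomposition, we prove that every nonempty rational polytope occurs up to an affine isomorphism, for an image of polynomial size with gray values in $\{0,\dots,10\}$. The same holds for any fixed number of levels, with polynomially bounded integer gray values. We then determine the worst case complexity of the split Bregman method for this model. Take one level, square images with $n$ pixels and real values in $[0,10]$, the zero initial guess, and fixed parameters in the range of the Cai–Osher–Shen convergence theorem. The number of iterations needed to guarantee a root mean square distance below $1/200$ from the solution set is $2^{\Theta(n)}$. The lower bound is uniform in the parameters.

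**Key words.** split Bregman, wavelet frames, image inpainting, linear programming, iteration complexity

**AMS subject classifications.** 94A08, 65T60, 90C05, 90C60

**1. Introduction.** In image inpainting, an image $f$ with $n$ pixels is observed only on a set $\Lambda$, and the other pixels have to be filled in. Let $P_\Lambda$ be the coordinate projection onto $\Lambda$. The analysis based model of Cai, Osher, and Shen [3, (4.16)] is
$$\min_u \|\mathcal Du\|_1\quad\text{subject to}\quad P_\Lambda u=P_\Lambda f, \tag{1.1}$$
where $\mathcal D$ is the undecimated transform of the piecewise linear framelet of [17]. We denote its solution set by $S(\Lambda,f)$. In [3] it is solved by the split Bregman method of [9], in the form
$$\begin{cases}
u^{k+1}=(\mu P_\Lambda+\lambda I)^{-1}\big(\mu P_\Lambda(f-c^k)+\lambda\mathcal D^T(d^k-b^k)\big),\\
d^{k+1}=\mathcal T_{1/\lambda}(\mathcal Du^{k+1}+b^k),\\
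b^{k+1}=b^k+\delta_b(\mathcal Du^{k+1}-d^{k+1}),\\
c^{k+1}=c^k+\delta_cP_\Lambda(u^{k+1}-f).
\end{cases}\tag{1.2}$$
Here $\mathcal T$ is soft thresholding, and $d^0,b^0,c^0$ are zero unless stated otherwise. For
$$\lambda,\mu>0,\qquad 0<\delta_b\le1,\qquad 0<\delta_c<2, \tag{1.3}$$
it is proved in [3] that the energy tends to its minimum, and that $u^k$ converges when the solution is unique. The experiment reported there takes 51 iterations.

This leaves two questions. What can $S(\Lambda,f)$ look like, and how long can (1.2) take to get near it?

There are reasons to expect mild answers. The operator is a fixed bank of short filters with $\mathcal D^T\mathcal D=I$, so the only inputs are a mask and some gray values. Suitably weighted framelet energies are also discretizations of total variation and related functionals [2], and anisotropic total variation has a rigid combinatorial structure. Its minimization splits into minimum cut problems [4, 12], and its linear program is totally unimodular. On totally unimodular programs with small integer data, a restarted primal-dual method needs only polynomially many iterations [11].

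The theory of frame based inpainting has mainly concerned recovery errors; see, e.g., [1, 15]. On the algorithmic side, iterations such as (1.2) are known to converge linearly on polyhedral problems, with constants that depend on the instance [6, 18]. To our knowledge, the worst case dependence on the image size has not been determined for (1.1).

We show that (1.1) is as general as linear programming. With one level, every nonempty rational polytope is affinely isomorphic to some $S(\Lambda,f)$, where $f$ has polynomial size and takes values in $\{0,\dots,10\}$. With polynomially many gray values, the result extends to any fixed number of levels. It also extends to arbitrary positive band weights, provided the lowpass band is unpenalized or has the same weight as one specified highpass band.

We then give lower and upper bounds for (1.2) on square images with real values in $[0,10]$, again for one level. For large $n$, no choice of parameters in (1.3) guarantees a root mean square error below $1/200$ within $2^{n/8000}$ iterations. For fixed parameters, $2^{O(n)}$ iterations always suffice.

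The closest earlier results are the universality theorems for two-commodity flow [14, 7], for three-way transportation polytopes [5], and for the linear programming relaxation of graphical models [16]. We borrow from this line of work the reduction of a linear program to equations in three variables. The chain of doublings in Section 4 is also a classical source of ill conditioning; see, e.g., [7, Section 1.1]. What is new is the realization of such systems by a fixed framelet transform, with bounded contrast. The main observation is that the known pixels can make the total contribution of eight of the nine bands constant. What remains is the $\ell_1$ norm of a mixed difference on a sublattice, and this functional can carry wires, crossings, and sums.

Section 2 fixes the transform and a normal form for linear systems. Section 3 determines the solution sets, and Section 4 gives the bounds for (1.2).

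**2. Formulation.**

**2.1. Framelet energies.** Images are functions on $\Omega=\{0,\dots,N_1-1\}\times\{0,\dots,N_2-1\}$, and pixels are written $(s,t)$. The norm $\|\cdot\|$ is Euclidean. The filters are
$$h_0=\tfrac14[1,2,1],\qquad h_1=\tfrac{\sqrt2}4[1,0,-1],\qquad h_2=\tfrac14[-1,2,-1].$$
At level $l$, let $h_{l,i}$ be the centered filter with symbol $\hat h_i(z^{2^{l-1}})\prod_{k=0}^{l-2}\hat h_0(z^{2^k})$. The band $\mathcal D_{l,i,j}u$ is the convolution of $h_{l,i}\otimes h_{l,j}$ with the symmetric extension of $u$, restricted to $\Omega$. The first factor acts on $s$.

The $L$-level transform $\mathcal D$ consists of the highpass bands, with $1\le l\le L$ and $(i,j)\ne(0,0)$, and the lowpass band $\mathcal D_{L,0,0}$. It satisfies $\mathcal D^T\mathcal D=I$. We also consider
$$E_w(u)=w_0\|\mathcal D_{L,0,0}u\|_1+\sum_{l=1}^L\sum_{(i,j)\neq(0,0)}w_{l,i,j}\|\mathcal D_{l,i,j}u\|_1,\qquad w_{l,i,j}>0,\quad w_0\in\{0,w_{1,2,0}\}. \tag{2.1}$$
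This includes $\|\mathcal Du\|_1$ and all positively weighted energies without a lowpass term.

Our unknown pixels will be at distance at least $2^{L+1}$ from the boundary. Hence every coefficient that depends on one of them is computed without reflection.

**2.2. Linear systems and layouts.** We encode polytopes of the form
$$Q=\{x\in[0,1]^q: Bx=g\}\neq\emptyset,\qquad B\in\{0,\pm1\}^{p\times q},\quad g\in\mathbb R^p, \tag{2.2}$$
where each row of $B$ has at most $r$ nonzero entries and $r\geq1$.

Every nonempty rational polytope is affinely isomorphic to such a $Q$ with $r=3$ and $g\in\{0,1\}^p$, and the system can be found in polynomial time; cf. [14, 16]. We recall the argument.

After a translation and the addition of slack variables, the polytope is given by integer equations in variables $y_j\ge0$. By binary expansion, each equation equates two sums of terms $2^ky_j$ and $2^k$. Introduce new variables for these terms, for copies of them, and for the partial sums. Then only equations of the types $\alpha=\alpha'$, $\alpha+\alpha'=\alpha''$, $\alpha=0$, and $\alpha=1$ are needed. On the polytope, all variables lie in $[0,2^K]$ for some $K$ polynomial in the input size. Divide them by $2^K$, and produce the constant $2^{-K}$ from $1$ by $K$ halvings.

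A *layout* of (2.2) in an $n_1\times n_2$ grid assigns a vertical segment of grid points to each variable and a horizontal segment to each equation. The vertical segments must be pairwise disjoint, and so must the horizontal ones. The segments of equation $i$ and variable $j$ must meet whenever $B_{ij}\ne0$. Other crossings are allowed. In particular, every system has a $q\times p$ layout.

Let $\nu_i^\pm$ be the number of entries $\pm1$ in row $i$. We replace equation $i$ by the two inequalities
$$\sum_{B_{ij}=1}x_j+\sum_{B_{ij}=-1}(1-x_j)\ge g_i+\nu_i^-,\qquad \sum_{B_{ij}=1}(1-x_j)+\sum_{B_{ij}=-1}x_j\ge \nu_i^+-g_i. \tag{2.3}$$
Each has the form $\sum\ell\ge\beta$, where each *literal* $\ell$ is $x_j$ or $1-x_j$. These inequalities define $Q$ within $[0,1]^q$, and all are equalities on $Q$. In particular, $0\le\beta\le r$. Doubling each row of the grid gives an $n_1\times2n_2$ layout with one horizontal segment for each inequality.

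**3. Solution sets.** We first encode $Q$ with a simpler functional, and then find that functional inside the framelet energy.

**3.1. The Vitali variation.** We call the points of $\mathbb Z^2$ *sites* and its unit squares *cells*. On the cell with lower left corner $(X,Y)$, put
$$\square v=v(X+1,Y+1)-v(X+1,Y)-v(X,Y+1)+v(X,Y).$$
Two elementary facts will be used. First, the sum of $\square v$ over a rectangle of cells depends only on the values of $v$ at its four corners. Second, if $v$ is the indicator of a rectangle of sites, then $\square v$ vanishes except on the four cells at its corners. It equals $+1$ at the lower left and upper right, and $-1$ at the other two.

Suppose that values are prescribed outside a finite set $U$ of sites. A function with these values is *admissible*, and a cell with a corner in $U$ is *active*. Define
$$V(v)=\sum_{\text{active cells}}|\square v|.$$
Up to a constant, this is the discrete Vitali variation.

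Replace each point of the doubled layout by a $5\times5$ block of sites, with local coordinates $-2\le\xi\le2$ and $0\le\eta\le4$. For $x\in Q$, let $v_x$ be the sum of the following functions, each extended by zero.

(i) For each variable $x_j$, take all rows of the blocks of its segment except the topmost row. In these rows put $x_j$ at $\xi=0$ and $1$ at $\xi=-1$. The sites with $\xi=0$ form the *column* of $x_j$.

(ii) For each occurrence of a literal $\ell$ in an inequality, call the block where the two segments meet a *tap*. Set $\epsilon=-1$ if $\ell=x_j$, and $\epsilon=1$ if $\ell=1-x_j$. On the sites $|\xi|\le1$ of the tap, put $\epsilon\ell$ in row $\eta=2$ and $\epsilon$ in row $\eta=3$.

(iii) For each inequality, call the row $\eta=1$ of its blocks its *track*. On the track put a step function that starts from $0$ at the left end and increases by $\ell$ in each tap. The step lies between $\xi=-2$ and $\xi=-1$ if $\epsilon=1$, and between $\xi=1$ and $\xi=2$ if $\epsilon=-1$. The value at the right end is $\beta$.

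A tap therefore looks as follows, where $a,a',a''$ are values of the step function:
$$\begin{array}{c|ccccc}
 &\xi=-2&-1&0&1&2\\\hline
\eta=3&0&1+\epsilon&x_j+\epsilon&\epsilon&0\\
2&0&1+\epsilon\ell&x_j+\epsilon\ell&\epsilon\ell&0\\
1&a&1+a'&x_j+a'&a'&a''\\
0&0&1&x_j&0&0
\end{array}\tag{3.1}$$

The set $U$ consists of the columns without the sites $(0,2)$ of the taps, the sites $(\pm1,2)$ of the taps, and the tracks without their end sites. Note that
$$\text{a site of $U$ with $\xi\neq0$ has }\eta\in\{1,2\}. \tag{3.2}$$
Since $x_j+\epsilon\ell$ is identically $0$ or identically $1$, the values of $v_x$ outside $U$ do not depend on $x$. We prescribe these values. Clearly
$$-1\le v_x\le r+1. \tag{3.3}$$

**THEOREM 3.1.** *For a system (2.2) with a layout, the admissible minimizers of $V$ are exactly the functions $v_x$, $x\in Q$.*

*Proof.* We assign a sign $\sigma$ to each active cell.

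- The two cells just above the top site of a column get $+1$. The two cells just below its bottom site get $-1$.
- In a tap, the three cells between $\xi=-2$ and $\xi=-1$ with $0\le\eta\le3$ get $\epsilon$. The three between $\xi=1$ and $\xi=2$ get $-\epsilon$.
- All other active cells get $0$.

These pairs and triples are disjoint and consist of active cells. By (3.2), each is a rectangle with no corner in $U$. Hence $\sum\sigma\,\square v$ has the same value for all admissible $v$. This value is a lower bound for $V(v)$, and it is attained if and only if
$$\square v=0\ \text{ on active cells with }\sigma=0,\qquad \sigma\,\square v\ge0\ \text{ on the other active cells}. \tag{3.4}$$
It suffices to show that the admissible solutions of (3.4) are exactly the $v_x$.

We first record what (3.4) says on the triples of a block of the form (3.1), with arbitrary $a,a',a''$. From bottom to top, $\square v$ equals
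$$a'-a,\qquad \epsilon\ell-(a'-a),\qquad \epsilon(1-\ell)$$
on the left triple, and
$$a''-a',\qquad -\epsilon\ell-(a''-a'),\qquad -\epsilon(1-\ell)$$
on the right triple. So the conditions are
$$0\le\epsilon(a'-a)\le\ell\le1,\qquad 0\le\epsilon(a'-a'')\le\ell. \tag{3.5}$$
They imply $a''-a\le\ell$. Equality holds exactly when $a,a',a''$ are related as in (iii).

Now let $x\in Q$. The functions in (i)–(iii) are combinations of indicators of rectangles, so we need only inspect their corner cells.

The function in (i) gives the values $1-x_j$ and $x_j$ on the upper pair, and $x_j-1$ and $-x_j$ on the lower pair. These have the required signs. Its other two corner cells are inactive by (3.2).

The corner cells in (ii) either belong to the triples or lie between $\eta=3$ and $\eta=4$. The latter are inactive by (3.2).

The corner cells in (iii) either belong to the triples or lie just beyond the right end of a track. The latter are inactive, because the next site in that row is either the left end of another track or on no track.

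Finally, (3.5) holds for $v_x$. Thus $v_x$ satisfies (3.4).

Conversely, let an admissible $v$ satisfy (3.4), and let $x_j$ be its value at the bottom site of the $j$th column. The left and right neighbors of that site have the values $1$ and $0$, and the three sites below these have the value $0$. The conditions on the lower pair therefore give $0\le x_j\le1$.

The cells along both sides of the column are active and have $\sigma=0$. Hence, all along the column,
$$v(X,Y)-v(X+1,Y)=x_j,\qquad v(X,Y)-v(X-1,Y)=x_j-1. \tag{3.6}$$
In a tap, (3.6) and the prescribed value at $(0,2)$ show that the rows $\eta=0,2,3$ are as in (3.1).

Along a track, let $a(X)$ be the value of $v$ at $\eta=1$ minus its value at $\eta=0$. On the cells between these two rows, $\square v=a(X+1)-a(X)$. These cells are active, so $a$ is constant except across the triples. Each tap thus has the form (3.1), and (3.5) holds.

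The function $a$ starts at $0$ and ends at $\beta$. Summing $a''-a\le\ell$ over the taps gives $\beta\le\sum\ell$. Therefore $x$ satisfies (2.3), and $x\in Q$. But then all the inequalities (2.3) are equalities, so $a''-a=\ell$ in every tap. Hence $a$ is the step function in (iii). Together with (3.6), this gives $v=v_x$. $\square$

**3.2. One level of decomposition.** From now on, the site $(X,Y)$ is identified with the pixel $(2X,2Y)$, and $\Lambda$ is the complement of $2U$. We assume
$$N_1\ge10n_1+2^{L+2},\qquad N_2\ge20n_2+2^{L+2}, \tag{3.7}$$
so that the blocks can be placed at distance at least $2^{L+1}$ from the boundary.

**THEOREM 3.2.** *Let $L=1$. Assume that (2.2) has an $n_1\times n_2$ layout and that (3.7) holds. Then there are a set $\Lambda$ and an image $f$ with values in $[0,2r+4]$ such that:*

(a) *$S(\Lambda,f)$ is the image of $Q$ under an injective affine map. For each $j$, one pixel of the image of $x$ equals $x_j+1$.*

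(b) *$f$ is integer valued if $g$ is. The set $\Lambda$ does not depend on $g$, and each $g_i$ enters $f$ in just two pixels, with coefficients $\pm1$.*

*Proof.* Put $R=r+2$. For admissible $v$, define an image $u$ by
$$\begin{aligned}
u(2X,2Y)&=v(X,Y)+1,& u(2X+1,2Y+1)&=2R,\\
u(2X,2Y+1)&=R\,(X\bmod2),\qquad& u(2X+1,2Y)&=R\,(Y\bmod 2).
\end{aligned}$$
Let $f=P_\Lambda u$, which is independent of $v$. These images $u$ are exactly the feasible points of (1.1). We claim that, for a constant $\kappa$,
$$\|\mathcal Du\|_1\ge\kappa+\tfrac18V(v),\qquad\text{with equality if }-1\le v\le r+1. \tag{3.8}$$
By (3.3) and Theorem 3.1, it then follows that the minimizers are exactly the images belonging to the $v_x$. This gives (a). Part (b) follows because $g$ enters only at the right ends of the tracks.

To prove (3.8), consider a $3\times3$ window containing an unknown pixel, with rows $\rho_-,\rho_0,\rho_+$. Put $\bar\rho=(\rho_-+\rho_+)/2$. Since $|\alpha+\alpha'|+|\alpha-\alpha'|=2\max(|\alpha|,|\alpha'|)$, the bands $(i,0)$ and $(i,2)$ together contribute
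$$\max\big(|h_i\cdot\rho_0|,\ |h_i\cdot\bar\rho|\big). \tag{3.9}$$
In each case below, one of $\rho_0,\bar\rho$ is independent of $v$. We show that this row attains the maximum for $i=0,1,2$ whenever the pixels $u(2X,2Y)$ lie in $[0,R]$. For all other $v$, it still gives a lower bound for (3.9).

For a row $\rho=(\alpha_1,\alpha_2,\alpha_3)$, write
$$[\rho]=\big(|\alpha_1+2\alpha_2+\alpha_3|,\ |\alpha_1-\alpha_3|,\ |\alpha_1-2\alpha_2+\alpha_3|\big).$$
We compare these vectors entrywise. Below, $y,y'\in[0,R]$ and $e,e'\in\{0,R\}$.

*Center (even, even).* Here $\rho_0=(e,y,e)$ and $\rho_\pm=(2R,e',2R)$. Thus $[\rho_0]\le(4R,0,2R)\le[\bar\rho]$. The three bands $(i,1)$ do not involve $\rho_0$.

*Center (odd, even).* Here $\rho_0=(y,e,y')$, and $\rho_\pm$ is $(0,2R,R)$ or its reverse. Thus $[\rho_0]\le(4R,R,2R)\le(5R,R,3R)=[\bar\rho]$. Again the bands $(i,1)$ do not involve $\rho_0$.

*Center (even, odd).* This is the previous case with the two coordinates exchanged.

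*Center (odd, odd).* Here $\rho_0$ is $(0,2R,R)$ or its reverse, and $\bar\rho=(y,R/2,y')$. Thus $[\bar\rho]\le(3R,R,R)\le[\rho_0]$. This handles the six bands $(i,0)$ and $(i,2)$. Exchanging the coordinates and taking $i=1$ handles the bands $(0,1)$ and $(2,1)$. The remaining band $(1,1)$ contributes $\frac18|\square v|$, evaluated on the cell formed by the corners of the window.

Summing over the windows proves (3.8). $\square$

Taking $r=3$ and using Section 2.2, we obtain the answer to the first question.

**COROLLARY 3.3.** *Let $L=1$. Given a nonempty rational polytope, described by linear inequalities, one can construct in polynomial time a set $\Lambda$ and an image $f$ with values in $\{0,\dots,10\}$ such that $S(\Lambda,f)$ is affinely isomorphic to the polytope.*

We make three remarks on these results.

First, the optimal primal-dual pairs of a solvable rational linear program, restricted to a sufficiently large box, form such a polytope. Hence finding one exact solution of (1.1) is enough to solve that program.

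Second, the $q\times p$ layout uses $O(pq)$ pixels, which is linear in the size of a dense matrix. A high accuracy solver for (1.1), running in nearly linear time on images with polynomially many gray values, would therefore solve dense systems (2.2) with integer $g$ in nearly linear time.

Third, even low accuracy is hard in the sense of parallel computation. Following [8], encode a NOT gate by $x+z=1$, and a gate $z=x\wedge y$ by
$$z+\alpha=x,\qquad z+\alpha'=y,\qquad \alpha+y+\alpha''=1.$$
With its inputs fixed, a Boolean circuit gives a system with $r=3$ whose unique solution in the cube lists the gate values and slacks. So, with eleven gray values and a unique solution, it is P-hard to decide whether a marked pixel of the solution equals $1$ or $2$.

**3.3. Several levels and weights.** For general $L$, we use a polynomial background to fix the signs of the unwanted coefficients.

**THEOREM 3.4.** *Let $L\ge1$, and replace $\|\mathcal Du\|_1$ in (1.1) by any energy (2.1). Assume that (2.2) has an $n_1\times n_2$ layout and that (3.7) holds. Put $N=\max(N_1,N_2)$. Then the conclusions of Theorem 3.2 hold with two changes. The values of $f$ lie in $[0,CrN^7]$ for an absolute constant $C$, and the pixel representing $x_j$ equals a fixed integer plus or minus $x_j$.*

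*Proof.* Put $R=r+1$. Let $\tilde v(2X,2Y)=(-1)^{X+Y}v(X,Y)$, and let $\tilde v=0$ at the other pixels. Let $\chi$ be the indicator of the even integers, and set
$$G(s,t)=\chi(s)+\sin(\pi s/2)\,\chi(t),\qquad \phi(s,t)=\sum_{0<s'<s}\ \sum_{0<t'<t}(s-s')(t-t')\,G(s',t').$$
Then $\phi$ is integer valued and $|\phi|\le N^4$. If $H$ denotes convolution with $[1,-2,1]\otimes[1,-2,1]$, then $H\phi=G$ away from the boundary. Define
$$u=\tilde v+K_1\phi+K_2(1+s+t)^3+K_3\,(s\bmod2),\qquad f=P_\Lambda u,$$
where $K_1=16R$ and $K_2=200RN^4$. Take $K_3=0$ if $w_0=0$, and $K_3=32K_2N^3$ otherwise. For $|v|\le R$, we have $0<u\le CrN^7$.

With $\nu=2^{l-1}$ and $F(z)=1+z+\dots+z^{\nu-1}$, the symbol of $h_{l,i}$ is a constant multiple of a power of $z$ times
$$(1-z)^i\,F(z)^{2+i}\,(1+z^\nu)^{2-i}. \tag{3.10}$$
Thus $h_{l,i}$ is, up to a constant factor, an $i$th difference followed by an average with nonnegative weights. Assume that $|v|\le R$. We find the signs of the coefficients computed without reflection.

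*The band $(1,2,2)$.* This band is $\frac1{16}Hu=\frac1{16}(H\tilde v+K_1G)$, and $|H\tilde v|\le4R$. At (odd, odd) pixels, $G=0$ and the coefficient is $\pm\frac1{16}\square v$. At all other pixels, $G=\pm1$ and the coefficient has the sign of $G$.

*The bands $(l,2,2)$ with $l\ge2$.* These are positive multiples of averages of $Hu$, with symbol $(F/\nu)^4$ in each direction. This symbol vanishes at $z=-1$ and has modulus at most $1/4$ at $z=\pm\sqrt{-1}$. Hence the average of $G$ is at least $\frac12-\frac18=\frac38$. Since $\frac38K_1>4R$, these bands are positive.

*The other bands.* Here $i+j\le3$. The forward difference of order $(i,j)$ of $(1+s+t)^3$ is at least $1$ on $\Omega$. That of $\tilde v+K_1\phi$ has modulus at most $8\cdot17RN^4<K_2$. By (3.10), if $K_3=0$, each of these bands has a constant sign, and the lowpass band is positive.

The term $K_3(s\bmod 2)$ affects only two bands. It adds $K_3/2$ to the lowpass band and $(-1)^{s+1}K_3/2$ to the band $(1,2,0)$. When $K_3\neq0$, the number $K_3/2$ exceeds the supremum of the rest of $u$. The band $(1,2,0)$ then has the sign $(-1)^{s+1}$.

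Apart from the coefficients $\pm\frac1{16}\square v$, every coefficient that depends on an unknown pixel thus has a sign independent of $v$. Replace its absolute value by its product with this sign. For all admissible $v$, we obtain
$$E_w(u)\ge\kappa+\sum_{z\in U}\gamma_z\tilde v(2z)+\frac{w_{1,2,2}}{16}V(v),\qquad\text{with equality if }|v|\le R.$$

It remains to show that every $\gamma_z$ vanishes. A highpass band of constant sign contributes nothing, since its filter has sum zero. In the band $(1,2,2)$, the pixel $2z$ and its two vertical neighbors have sign $+1$, and its two horizontal neighbors have opposite signs. Their contribution is proportional to $4-2-2-2+2=0$.

If $w_0=0$, there is nothing else. Otherwise the lowpass band contributes $w_0$. Since $2z$ lies in an even column, the band $(1,2,0)$ contributes $w_{1,2,0}(-\frac14-\frac12-\frac14)=-w_0$. Hence $\gamma_z=0$, and we conclude as after (3.8). $\square$

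**4. Convergence rate.** In this section $L=1$, $\Omega$ is an $N\times N$ square, $n=N^2$, and (1.3) holds. We write $P=P_\Lambda$. For a state $Z=(d,b,c)$ with $c$ supported on $\Lambda$, put
$$\|Z\|_*^2=\lambda\|d\|^2+\frac\lambda{\delta_b}\|b\|^2+\frac\mu{\delta_c}\|c\|^2.$$

The computation in [3, (3.6)–(3.11)] compares an iterate with a fixed point, but it applies to any two states. Take one step of (1.2) from two states with the same data. Let $Z$, $Z^+$, and $u$ be the differences of the old states, the new states, and the new images. The optimality conditions give
$$\mu P(u+c)+\lambda\mathcal D^T(\mathcal Du-d+b)=0,\qquad \langle \mathcal Du+b-d^+,d^+\rangle\ge0.$$
Take the inner product of the first relation with $u$, and expand $\|b^+\|^2$ and $\|c^+\|^2$. This yields
$$\|Z\|_*^2-\|Z^+\|_*^2\ge\mu(2-\delta_c)\|Pu\|^2+\lambda(1-\delta_b)\|\mathcal Du-d^+\|^2+\lambda\|\mathcal Du-d\|^2. \tag{4.1}$$
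In particular, one step is nonexpansive in $\|\cdot\|_*$.

**4.1. Lower bound.** The idea is that the iterates depend only mildly on the data, whereas the solution can depend on them with an exponentially large factor.

**THEOREM 4.1.** *For every sufficiently large $N$, there are a set $\Lambda$ and images $f_0,f_1$ with values in $[0,10]$ for which (1.1) has unique solutions $u_0^*,u_1^*$ with the following property. For all parameters satisfying (1.3),*
$$\max_{\theta\in\{0,1\}}\ \frac1{\sqrt n}\,\|u^k(f_\theta)-u_\theta^*\|\ge\frac1{200}\qquad\text{whenever }1\le k\le2^{n/8000}.$$

*Proof.* We first show that, for two images and any common initial state,
$$\|u^k(f)-u^k(\tilde f)\|\le5k\,\|f-\tilde f\|. \tag{4.2}$$
Let $e=P(f-\tilde f)$, and take one step from the same state with the two data. The new images differ by $\frac{\mu}{\mu+\lambda}e$. The new values of $c$ differ by $-\delta_c\frac\lambda{\mu+\lambda}e$. Soft thresholding is firmly nonexpansive and $\delta_b\le1$, so the squared $\|\cdot\|_*$ distance between the new states is at most
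$$\frac{\lambda\mu^2+2\mu\lambda^2}{(\mu+\lambda)^2}\|e\|^2\le2\min(\lambda,\mu)\|e\|^2.$$
By nonexpansiveness and induction, the two states after $k$ steps are within $k\sqrt{2\min(\lambda,\mu)}\,\|e\|$ of each other in $\|\cdot\|_*$. Their components $d$, $b$, and $c$ therefore differ by at most $\sqrt2k\|e\|$, $\sqrt2k\|e\|$, and $2k\|e\|$, respectively. The first line of (1.2) then bounds the difference of the images $u^{k+1}$ by $(1+5k)\|e\|$. This proves (4.2).

Now let $W=\lfloor N/61\rfloor$ and $m=\lfloor W^2/2\rfloor$. For $\theta\in\{0,1\}$, consider the system
$$\begin{aligned}
&y_0=\theta\,2^{-m},\\
&y_j'=y_j,\quad y_{j+1}=y_j+y_j'&&(0\le j<m),\\
&y_{j+1}=y_j&&(m\le j<W^2).
\end{aligned}$$
It has $r=3$ and a unique solution. This solution lies in the unit cube and has $y_j=\theta$ for all $j\ge m$.

The system has a $(2W+1)\times3W$ layout. Divide the grid into $W$ horizontal strips of three rows, numbered from $0$. In strip $i$, place $y_{iW},\dots,y_{(i+1)W}$ in the even columns, from left to right if $i$ is even and from right to left otherwise. A variable shared by two strips then occupies the same column in both. Place $y'_j$, when present, between $y_j$ and $y_{j+1}$.

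The equations $y_j'=y_j$ go in the first row of their strip. The equations for $y_{j+1}$ go alternately in the second and third rows, starting with the second. The equation for $y_0$ takes the first point of the third row of strip $0$.

Condition (3.7) holds when $W\ge8$. Theorem 3.2 gives a common set $\Lambda$ and images $f_0,f_1$ with unique solutions, such that
$$\|f_0-f_1\|=\sqrt2\,2^{-m},\qquad \|u_0^*-u_1^*\|\ge W/\sqrt2. \tag{4.3}$$
For $k\le2^m$, (4.2) gives $\|u^k(f_0)-u^k(f_1)\|\le8$. Hence one of the two errors is at least $(W/\sqrt2-8)/2$. For large $N$, this exceeds $N/200$, and $m\ge n/8000$. $\square$

The effect is visible at ordinary image sizes. For $N=512$, we have $W=8$ and $m=32$. By (4.2), for every $k\le10^8$ and all parameters in (1.3), one of the two runs has a pixel that is wrong by more than $0.4$. This is four percent of the gray range.

The image $f_0$ is integer valued, but $f_1$ has two noninteger pixels, and the theorem does not say which run is slow. If other initial states are allowed, $f_0$ alone suffices. Start its iteration at a fixed point of the iteration for $f_1$. By (4.2), every iterate with $k\le2^m$ stays within distance $8$ of $u_1^*$.

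The proof uses nothing about (1.2) beyond (4.2). By (4.3), for large $N$ the same error bound holds for every inpainting method whose output is $2^m$-Lipschitz in $f$.

**4.2. Upper bound.** We show that the exponent in Theorem 4.1 has the right order. The proof combines the monotone residual argument of [10] with Hoffman's error bound [13].

**THEOREM 4.2.** *Fix parameters satisfying (1.3). There is a constant $C$, depending only on them, such that for every $N$, every $\Lambda$, and every $f$ with values in $[0,10]$,*
$$\operatorname{dist}\big(u^k,S(\Lambda,f)\big)\le C^n/\sqrt k\qquad(k\ge1).$$

*Proof.* Below, $C$ may change from line to line. Choose $u^*\in S(\Lambda,f)$ and a subgradient $\zeta^*$ of $\|\cdot\|_1$ at $\mathcal Du^*$ with $(I-P)\mathcal D^T\zeta^*=0$. Then
$$Z^*=(\mathcal Du^*,\ \zeta^*/\lambda,\ -\mathcal D^T\zeta^*/\mu)$$
is a fixed point. Since $\mathcal D$ has $9n$ rows, $\|\zeta^*\|\le3\sqrt n$ and $\|\mathcal Du^*\|\le\|\mathcal Du^*\|_1\le\|\mathcal Df\|_1\le30n$. Thus $\|Z^*\|_*\le Cn$.

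Apply (4.1) to $Z^k$ and $Z^*$. We claim that its right-hand side is at least $C^{-1}\|Z^{k+1}-Z^k\|_*^2$. For $\delta_b<1$, this follows from the triangle inequality. For $\delta_b=1$, we have $d^k=\mathcal T_{1/\lambda}(d^k+b^k)$. Hence $\|d^{k+1}-d^k\|\le\|\mathcal Du^{k+1}-d^k\|$, and the claim follows again.

Therefore $\sum_k\|Z^{k+1}-Z^k\|_*^2\le Cn^2$. The terms are nonincreasing by nonexpansiveness, so
$$\|P(u^k-f)\|+\|\mathcal Du^k-d^k\|+\|d^k-d^{k-1}\|\le Cn/\sqrt k. \tag{4.4}$$
Since $\|Z^k-Z^*\|_*\le Cn$, we also have $\|u^k-u^*\|=\|\mathcal Du^k-\mathcal Du^*\|\le Cn$.

The vector $\zeta=\lambda(\mathcal Du^k+b^{k-1}-d^k)$ is a subgradient of $\|\cdot\|_1$ at $d^k$. By the first line of (1.2),
$$(I-P)\mathcal D^T\zeta=\lambda(I-P)\mathcal D^T(d^{k-1}-d^k).$$
Consequently,
$$\begin{aligned}
\|d^k\|_1-\|\mathcal Du^*\|_1\le{}&\langle\zeta,d^k-\mathcal Du^k\rangle+\langle\mathcal D^T\zeta,P(u^k-f)\rangle\\
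&+\lambda\langle\mathcal D^T(d^{k-1}-d^k),(I-P)(u^k-u^*)\rangle.
\end{aligned}$$
Together with (4.4), this gives
$$\|\mathcal Du^k\|_1-\|\mathcal Du^*\|_1\le Cn^2/\sqrt k. \tag{4.5}$$

The solution set is the projection onto $u$ of the polyhedron
$$\pm16\,\mathcal Du\le16\,\tau,\qquad \pm P(u-f)\le0,\qquad \sum_i\tau_i\le\|\mathcal Du^*\|_1.$$
Write this system as $My\le\omega$, with $y=(u,\tau)$. By (4.4) and (4.5), the point $y=(u^k,|\mathcal Du^k|)$ satisfies $\|(My-\omega)_+\|\le Cn^2/\sqrt k$.

Let $\bar y$ be the nearest point of the polyhedron, and assume $\bar y\ne y$. By Carathéodory's theorem, $y-\bar y=M_J^T\alpha$ for some $\alpha\ge0$ and some linearly independent set $J$ of rows active at $\bar y$. Then $\|y-\bar y\|^2\le\|\alpha\|\,\|(My-\omega)_+\|$. With $\Gamma=M_JM_J^T$, we obtain Hoffman's bound
$$\|y-\bar y\|\le\lambda_{\min}(\Gamma)^{-1/2}\,\|(My-\omega)_+\|. \tag{4.6}$$

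The entries of $M$ lie in $\mathbb Z[\sqrt2]$, and the sum of their squares is at most $Cn$. Replacing $\sqrt2$ by $-\sqrt2$ only changes the signs of some rows of $\mathcal D$. Hence $\Gamma$ and its conjugate $\Gamma'$ are both positive definite with trace at most $Cn$, and $\det\Gamma\det\Gamma'$ is a positive integer.

Any $i$ nonnegative numbers with sum at most $Cn$ have product at most $(Cn/i)^i\le e^{Cn}$. Apply this to the eigenvalues of $\Gamma'$, and to those of $\Gamma$ other than the smallest. It follows that $\lambda_{\min}(\Gamma)\ge e^{-2Cn}$. Substituting this into (4.6) completes the proof. $\square$

Theorems 4.1 and 4.2 answer the second question. For fixed parameters, the least number of iterations after which the root mean square distance to the solution set stays below $1/200$, for all masks and all data in $[0,10]$, is $2^{\Theta(n)}$. With Theorem 3.4 in place of Theorem 3.2, the same proofs apply to (1.1) for each fixed $L$. The range $[0,10]$ is then replaced by $[0,CN^7]$, and the constants may depend on $L$.

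These are worst case statements about specially designed images, and they are consistent with the speed observed in [3]. They show that a polynomial bound on the number of iterations needed to approach the solution requires assumptions on the image or the mask. We have not treated the synthesis based and balanced models, or penalties that couple the bands through an $\ell_2$ norm.
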